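\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\parity}{parity}

\title{Adversarial Examples without\\ Pseudo-Random Generators or Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Bubeck, Lee, Price and Razenshteyn (arXiv:1811.06418) asserts that, under the quadratic residuosity assumption, there is a binary classification task which (i) has an efficiently computable, maximally robust classifier, but (ii) cannot be learned in polynomial time to any accuracy noticeably above chance. The simplest earlier proof known to us gets (i) from an efficiently decodable error-correcting code and (ii) from a pseudorandom function. We give a short self-contained proof that uses neither. For our task, (i) is the pigeonhole principle, and (ii) comes down to the fact that a product of integers is odd only if every factor is odd.
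\end{abstract}

\section{Introduction}
Background on computational barriers to robust learning can be found in \cite{BPR18} and \cite{BLPR18} (below, BPR and BLPR). The purpose of this note is to prove the main result of BLPR from first principles.

We first fix the setting. A \emph{task} is a pair of distributions $\cD_0,\cD_1$ on $\R^n$. A learner sees independent samples from each of them, and looks for a classifier $h:\R^n\to\{0,1\}$ with
\begin{equation}\label{eq:nonrobust}
\PP_{X\sim\cD_b}\big(h(X)=b\big)\ge 0.99\qquad\text{for } b=0,1.
\end{equation}
The classifier is \emph{$\eps$-robust} if
\begin{equation}\label{eq:robust}
\PP_{X\sim\cD_b}\big(h(z)=b\text{ for all }z\in B(X,\eps)\big)\ge 0.99\qquad\text{for } b=0,1,
\end{equation}
where $B(X,\eps)$ is the closed Euclidean ball. It is \emph{maximally robust} if $\eps$ is of the order of the larger of the diameters of the two supports. A learner is \emph{efficient} if it runs in randomized polynomial time and its classifier can be evaluated in polynomial time. Its \emph{accuracy} and its \emph{$\eps$-robust accuracy} are the probabilities of the events in \eqref{eq:nonrobust} and \eqref{eq:robust}, taken over the training, a uniform bit $b$, and a fresh test sample $X\sim\cD_b$.

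The BLPR result, stated in full as Theorem~\ref{thm:main}, gives a family of tasks with efficiently computable, maximally robust classifiers. Few samples are needed to identify these classifiers, and yet under the quadratic residuosity assumption every efficient learner does essentially no better than chance on some task in the family.

BLPR build their task from the Blum--Blum--Shub generator \cite{BBS}. Degwekar, Nakkiran and Vaikuntanathan \cite{DNV} pointed out that the efficient classifier for that task was only known to withstand a constant number of bit flips, and that an error-correcting code repairs this. They also gave the simplest complete proof that we know of, which needs only one-way functions. In it, a sample with label $b$ is $\mathrm{Encode}(x,f(x)\oplus b)$. That argument is short, but it imports two substantial theorems: the existence of a pseudorandom function $f$ (from a generator \cite{BBS,HILL} and the tree construction of \cite{GGM}), and the existence of a code in which a constant fraction of errors can be corrected in polynomial time. Gourdeau, Kanade, Kwiatkowska and Worrell \cite{GKKW} start instead from any hard learning problem (those of \cite{KV}, for instance) and repeat each coordinate. This tolerates only a vanishing fraction of errors, and to tolerate more they also turn to codes.

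Our contribution is a proof with no decoding algorithm, no pseudorandomness theorem, no hybrid argument and no trapdoor. It rests on two observations. First, a robust classifier has no need to recover the sample: it is enough that every third of the sample reveals the label. Second, a single residuosity challenge can be planted so that it flips the label of the test sample and leaves the training set untouched.

Several of the devices we use have precedents. Masking one secret separately for many subsets of positions resembles the ``sample-then-lock'' fuzzy extractor of \cite{CFPRS}. The function \eqref{eq:F} has the form introduced by Naor and Reingold \cite{NR}, with the parity bit of \cite{BBS} as its output. Our way of planting the challenge is related to the reduction of \cite{BBR}, and to the use in \cite{CS} of the fact that a group of odd order hides the parity of an exponent. Having the reduction manufacture the training set goes back to \cite{KV}. The union bound over keys and the dummy coordinate are taken from BLPR and BPR.

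Section~\ref{sec:robust} develops the first observation, and Section~\ref{sec:proof} adds the second and concludes.

\section{Maximal robustness without codes}\label{sec:robust}
Let $\lambda\ge 256$ be the security parameter, and put
\[
r=\lfloor\log_8\log_2\lambda\rfloor,\qquad n=3r\lambda^2 .
\]
Let $\cT$ be the collection of $r$-element subsets of $[3r]$. The choice of $r$ ensures that $r\to\infty$ while $[3r]$ has only $8^r\le\log_2\lambda$ subsets. We call $x\in[\lambda]^{3r}$ a \emph{word}, and write $x_T=(x_j)_{j\in T}$.

Suppose that for each $T\in\cT$ we have a function $F_T$ from words to $\{0,1\}$, such that $F_T(x)$ depends only on $x_T$. These functions define a task as follows. To sample from $\cD_b$, draw a uniform word $x$, compute the \emph{tag}
\[
\sigma=\big(b\oplus F_T(x)\big)_{T\in\cT},
\]
and form the $3r$ \emph{letters} $(x_1,\sigma),\dots,(x_{3r},\sigma)$. The alphabet $[\lambda]\times\{0,1\}^{\cT}$ has at most $\lambda^2$ letters, so each letter $s$ can be given its own standard basis vector $e_s\in\R^{\lambda^2}$. The sample is
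\[
X_F(x,b)=\lambda\cdot\big(e_{(x_1,\sigma)},\dots,e_{(x_{3r},\sigma)}\big)\in\R^n .
\]
Every sample has norm $\sqrt n$, and both supports have diameter $\sqrt{2n}$.

\begin{lemma}\label{lem:robust}
There is a classifier $h_F$ which equals $b$ on $B(X_F(x,b),\sqrt{n/6})$ for every $x$ and $b$. It runs in polynomial time if the functions $F_T$ do.
\end{lemma}

\begin{proof}
In each of the $3r$ blocks of the input, read the letter whose coordinate is largest, breaking ties in a fixed order. Each $T\in\cT$ casts the vote $\sigma_T\oplus F_T(x)$, where $x_T$ is read from the blocks in $T$, and $\sigma$ from the first of them. Output $0$ if there is a set $J$ of $2r$ blocks such that all $T\in\cT$ contained in $J$ vote $0$. Otherwise output $1$. There are at most $\log_2\lambda$ sets $J$ and sets $T$ to examine.

For a block to be misread, the perturbation has to close a gap of $\lambda$ between two of its coordinates, which costs at least $\lambda^2/2$ in squared norm. As $n/6=r\lambda^2/2$, at most $r$ blocks are misread. Any $r$ correctly read blocks vote $b$. So if $b=0$, we can take for $J$ any $2r$ correctly read blocks. If $b=1$, every $J$ contains $r$ correctly read blocks, and these vote $1$.
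\end{proof}

The reason such a task can be hard is that the training set almost never involves the values $F_T(x^*)$ at the test word $x^*$. Indeed, if there are $M$ training words in all, then by a union bound
\begin{equation}\label{eq:fresh}
\PP\big(x_T=x^*_T\text{ for some training word $x$ and some }T\in\cT\big)\le M|\cT|\lambda^{-r}\le M\lambda^{1-r}.
\end{equation}
For polynomial $M$ this is $\lambda^{-\omega(1)}$.

As a warm-up, which is not used later, let us see that this already removes the code from the argument of \cite{DNV}. Let $f$ be a pseudorandom function, that is, an efficient keyed Boolean function which, for a random key, no efficient oracle algorithm distinguishes from a uniformly random function with non-negligible advantage. Set $F_T(x)=f(T,x_T)$. Replacing $f$ by a uniformly random function changes the average accuracy of an efficient learner negligibly. After this replacement, outside the event in \eqref{eq:fresh}, each bit of the test tag is masked by a fresh uniform bit, so the accuracy is $1/2$.

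\section{Adversarial examples and quadratic residues}\label{sec:proof}
We now dispense with the pseudorandom function too. A \emph{modulus} is a product $N=pq$ of two distinct $\lambda$-bit primes with $p\equiv q\equiv3\pmod 4$. The group $Q$ of squares in $\Z_N^*$ has order $(p-1)(q-1)/4$, which is odd. A \emph{challenge} is
\[
y=(-1)^b g\bmod N,\qquad\text{with $b\in\{0,1\}$ and $g\in Q$ uniform and independent.}
\]
Thus $y$ is a random square if $b=0$, and a random non-square of Jacobi symbol $1$ if $b=1$. We use the \emph{quadratic residuosity assumption} \cite{GM,BBS} in the following form: for every randomized polynomial-time algorithm $R$, every $c>0$ and all large $\lambda$, there is a modulus $N$ with $\PP(R(N,y)=b)\le 1/2+\lambda^{-c}$. The customary form, in which $N$ is random, implies this one by averaging.

A \emph{key} consists of a modulus $N$, an element $g\in Q$, and exponents $a_j(v)\in\{0,\dots,|Q|-1\}$ for $j\in[3r]$ and $v\in[\lambda]$. It can be written with $2\lambda(2+3r\lambda)\le 3n$ bits. The task attached to this key is that of Section~\ref{sec:robust}, with
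\begin{equation}\label{eq:F}
F_T(x)=\parity\Big(g^{\prod_{j\in T}a_j(x_j)}\bmod N\Big),
\end{equation}
where residues are taken in $\{1,\dots,N-1\}$. Since $N$ is odd, negating a residue flips its parity.

\begin{theorem}\label{thm:reduction}
For every efficient learner using $M$ samples there is a randomized polynomial-time algorithm $R$ with the following property. For every modulus $N$, the probability that $R(N,y)=b$ is within $M\lambda^{1-r}+3r\lambda2^{-\lambda}$ of the learner's average accuracy over the keys with modulus $N$.
\end{theorem}

\begin{proof}
Given $N$ and $y=(-1)^bg$, the algorithm draws a uniform word $x^*$ and independent uniform integers $k_j(v)\in[2^{3\lambda}]$, and sets
\[
\tilde a_j(v)=\begin{cases}2k_j(v)+1&\text{if }v=x^*_j,\\ 2k_j(v)&\text{otherwise.}\end{cases}
\]
It defines $\tilde F$ by \eqref{eq:F}, with $y,\tilde a$ in place of $g,a$. It trains the learner on samples generated with $\tilde F$, and outputs the label that the resulting classifier gives to $X_{\tilde F}(x^*,0)$.

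For the analysis, let $F$ belong to the key $(N,g,a)$, where $a=\tilde a\bmod|Q|$. The product $\prod_{j\in T}\tilde a_j(x_j)$ is odd exactly when $x_T=x^*_T$, so only in this case does the sign $(-1)^b$ survive the exponentiation:
\[
\tilde F_T(x)=\begin{cases}F_T(x)\oplus b&\text{if }x_T=x^*_T,\\ F_T(x)&\text{otherwise.}\end{cases}
\]
Hence the test point $X_{\tilde F}(x^*,0)$ equals $X_F(x^*,b)$. Moreover, outside the event in \eqref{eq:fresh}, the training samples are those that $F$ would have produced from the same words.

It remains to check that the key is nearly independent of $x^*$. Since $|Q|<2^{2\lambda}$, each $k_j(v)\bmod|Q|$ is within $2^{-\lambda}$ of uniform in total variation. Since $|Q|$ is odd, the same holds for $a_j(v)$, conditionally on $(x^*,b,g)$. So $(x^*,b,g,a)$ is within $3r\lambda2^{-\lambda}$ of being uniform with independent components. Up to these two errors, $R$ is training and testing the learner on the task of a uniform key with modulus $N$, and $b$ is the true label of the test sample.
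\end{proof}

We can now read off the BLPR result, with its properties lettered as in \cite{BLPR18}.

\begin{theorem}\label{thm:main}
The family of tasks defined by \eqref{eq:F} has the following properties.
\begin{enumerate}
\item[a.] From $O(n)$ samples, a learner with unbounded time finds, with probability at least $1-2^{-n}$, an efficiently computable $\sqrt{n/6}$-robust classifier.
\item[b.] Every task has an efficiently computable classifier which is $\sqrt{n/6}$-robust, and hence maximally robust.
\item[c.] Assume quadratic residuosity. For every efficient learner, every $c>0$ and all large $\lambda$, there is a task on which the learner has accuracy at most $1/2+n^{-c}$.
\end{enumerate}
For any fixed $\eps>0$, one can append a coordinate so that a and b still hold, together with:
\begin{enumerate}
\item[c'.] Statement c holds with $\eps$-robust accuracy in place of accuracy.
\item[d.] One fixed linear classifier satisfies \eqref{eq:nonrobust} on every task.
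\end{enumerate}
\end{theorem}

\begin{proof}
Property b is Lemma~\ref{lem:robust}, since \eqref{eq:F} is a modular exponentiation. Property c follows from Theorem~\ref{thm:reduction}, since the error term there is $\lambda^{-\omega(1)}$ and $n\le\lambda^3$.

For a, draw $300n$ samples of each label. Choose any key whose task $(\cD'_0,\cD'_1)$ has all the samples of label $b$ in $\supp\cD'_b$, for both $b$, and output its classifier from Lemma~\ref{lem:robust}. The true key qualifies. A key with $\cD_b(\supp\cD'_b)<0.99$ for some $b$ qualifies with probability at most $0.99^{300n}\le2^{-4n}$, and there are at most $2^{3n}$ keys. For every other key, the lemma gives \eqref{eq:robust}.

Finally, fix a rational $\eta\in(0,\eps]$, and replace each sample $X$ of label $b$ by $(X,\eta b)$. Ignoring the new coordinate gives a and b, and comparing it with $\eta/2$ gives d. A learner for the new tasks yields one for the old tasks: append the coordinate to the labeled training samples, obtain a classifier $h$, and return $X\mapsto h(X,0)$. Since $(X,0)\in B((X,\eta b),\eps)$, the accuracy of the second learner is at least the $\eps$-robust accuracy of the first. So c implies c'.
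\end{proof}

Let us close by matching the remaining conventions of BLPR, whose samples are binary strings of length an arbitrary fixed power of the key length. Nothing above changes if the vectors $\lambda e_s\in\R^{\lambda^2}$ are replaced by $\sqrt m\,e_s\in\R^m$, where $m\ge\lambda^2$ is a power of $4$ of polynomial size. The dimension $d=3rm$ can then be made $\Theta(n^c)$ for any fixed $c\ge1$, the robustness radius is $\sqrt{d/6}$, and $O(n)$ samples still suffice. Multiplying each block by a normalized Hadamard matrix, which is an isometry, then moves all the samples into $\{-1,1\}^d$. For the $\ell_\infty$ norm, keep the original coordinates: the supports have diameter $\lambda$, and a perturbation smaller than $\lambda/2$ causes no block to be misread, so the theorem holds with radius $\lambda/3$.

The one cost of doing without a code is quantitative. Our tasks can be learned in time $n^{O(\log\log n)}$ by tabulating the functions $F_T$. They give the superpolynomial hardness that the theorem asserts, but a stronger assumption would not make them exponentially hard.

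\end{document}
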